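# Fine-Grained Complexity and Approximation Trade-offs of Most Relevant Explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n$ target variables with $d$ states each, Most Relevant Explanation (MRE) chooses among $(d+1)^n-1$ partial instantiations, whereas MAP chooses among $d^n$ full ones. We study what the larger space costs. On additive networks, a family of polytrees with independent and identically distributed targets, we prove that MRE with $d$ states has the same optimal exponent of randomized running time as MAP with $d+1$ states. This equality needs no complexity assumption. If exhaustive search is optimal for CNF satisfiability with unbounded clause width, then the base $d+1$ is optimal for MRE on polytrees and on two-layer networks, where the base $d$ suffices for MAP. Under the same hypothesis, we determine the optimal base on polytrees for every relative error $2^{-\gamma n}$. It rises from $d$ to $d+1$ along an explicit curve, and a pruned forward search attains it.

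## 1 Introduction

Most Relevant Explanation (MRE) explains evidence in a Bayesian network by the partial instantiation of the target variables that has the largest generalized Bayes factor (Yuan, Lim, & Lu 2011). Unlike the maximum a posteriori assignment (MAP), it decides which variables to mention as well as their states.

Lim and Yuan (2010) observed that MRE has as many candidates as a MAP problem with an extra state for each variable, and they designed local searches that trade accuracy for efficiency. They also proved that a decision version with prescribed cardinality is $NP^{PP}$-complete; see also (Yuan, Lim, & Littman 2011). MAP is complete for the same class (Park & Darwiche 2004), so these results do not say whether the larger space makes MRE harder. Branch-and-bound algorithms solve many instances in practice (Zhu & Yuan 2016), but leave this question open too.

There is a reason to doubt that the larger space matters. The likelihood obtained by omitting a variable is an average of the likelihoods obtained by instantiating it. Omission therefore cannot be given a behavior of its own, as a real state can. All the scores are determined by just $2d^n$ probabilities.

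We show that omission is nevertheless as expensive as a real state. The *exponent* of a problem is the infimum of the $\alpha$ for which it can be solved in randomized time $2^{\alpha n}$ times a polynomial. Our results are the following.

- On additive networks (Section 2), MRE with $d$ states and MAP with $d+1$ states have equal exponents. On two-layer networks, the first exponent is at least the second. Both statements are unconditional.
- Under the *CNF hypothesis*, the exponent of MRE on polytrees and on two-layer networks is exactly $\log_2(d+1)$, while that of MAP is $\log_2 d$.
- Under the same hypothesis, the exponent of MRE on polytrees with relative error $2^{-\gamma n}$ is an explicit function $c_d(\gamma)$. On additive networks it is unconditionally $\sigma c_d(\gamma)$, where $\sigma$ is the exponent of the Most Probable Explanation (MPE) problem for binary variables.

The CNF hypothesis states that satisfiability of CNF formulas with *unbounded* clause width has exponent 1 in the number of variables. It is the randomized form of a hypothesis of Cygan *et al.* (2016). The recently announced refutations of the Exponential Time Hypothesis concern bounded width and leave it open (MIT Hardness Group *et al.* 2026; Kundu *et al.* 2026). Our unconditional statements hold whichever way it is resolved.

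The closest earlier lower bound that we know is due to Komarath and Saurabh (2020). They reduce satisfiability to hazard detection in circuits, a search over $3^n$ ternary inputs, using a function with nearly $3^n$ prime implicants (Chandra & Markowsky 1978). We use a variant of that function too. However, a circuit evaluated in ternary logic sees the third value directly, while a Bayesian network sees only averages. Our main step is to store nearly $n\log_2(d+1)$ bits in a partial instantiation so that any small set of them can be read by an average.

Section 2 defines the problems and the network classes. Section 3 proves the lower bounds, and Section 4 gives the matching algorithms. Section 5 combines them and draws a consequence for local search.

## 2 Most Relevant Explanation

Throughout, $d\ge2$ is fixed, logarithms are binary, and $H$ is entropy. For a number $\kappa$, $H(\kappa)$ is the entropy of $(\kappa,1-\kappa)$. Tables are listed explicitly and have rational entries. The bit length of the input is $L$, which is at least the number of variables. The targets $X_1,\dots,X_n$ have states $1,\dots,d$, and the evidence $e$ has $P(e)>0$.

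**Definition 1.** *An* explanation *is a word $x\in\{1,\dots,d,*\}^n$ with $0<P(x)<1$. A star marks an omitted target, and $x$ also denotes the event that the other targets have the listed states.*

We assume that an explanation exists. We write $\omega$ for a word without stars. A *completion* of $x$ is obtained by replacing its stars with states. For a function $F$ of $\omega$, we write $F(x)=\mathbb E[F\mid x]$.

**Definition 2.** *The* generalized Bayes factor *is $GBF(x)=P(e\mid x)/P(e\mid\bar x)$, with value $\infty$ if the denominator is zero. For rational $\gamma>0$, the problem* MRE$(\gamma)$ *asks for an explanation whose score is at least $1-2^{-\gamma n}$ times the maximum. Exact MRE is* MRE$(\infty)$.

From $P(e)=P(x)P(e\mid x)+(1-P(x))P(e\mid\bar x)$ we obtain

$$GBF(x)=\frac{P(e\mid x)}{P(e)}\cdot\frac{1-P(x)}{1-P(x\mid e)} \tag{1}$$

and, when $P(e\mid x)>0$,

$$1-\frac1{GBF(x)}=\frac{P(e\mid x)-P(e)}{P(e\mid x)\,(1-P(x))}. \tag{2}$$

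MAP asks for an $\omega$ that maximizes $P(\omega,e)$. MPE is the special case in which every unobserved variable is a target.

**Definition 3.** *The* exponent *of a problem with $n$ decision variables is the infimum of the $\alpha\geq 0$ for which a randomized algorithm solves it, with probability at least $2/3$, in time $2^{\alpha n}L^{O(1)}$. The degree of the polynomial may depend on $\alpha$.*

We consider three classes of networks.

- In a *polytree*, the underlying undirected graph is acyclic. Variables other than the targets may have any number of states. Probabilities can be computed in polynomial time (Pearl 1988).
- In a *two-layer network*, the targets are roots and every other variable is an observed leaf.
- In an *additive network*, the targets are independent and share one positive prior $\theta=(\theta_1,\dots,\theta_d)$. There is one binary evidence variable, with
$$P(e\mid\omega)=\frac1M\sum_{t=1}^M g_t(\omega_{R_t}),$$
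where $g_t$ is a table with entries in $[0,1]$ on a set $R_t$ of targets. This is a special case of the models of Dagum and Galper (1993).

An additive network can be written as a polytree of polynomial size by the chain construction of Park and Darwiche (2004). A root $S_0$ chooses $t$ uniformly. The variable $S_i$ has parents $S_{i-1}$ and $X_i$, and records $t$ together with the states of the targets in $R_t\cap\{1,\dots,i\}$. The evidence variable is a child of $S_n$. Each $S_i$ has at most $\sum_t d^{|R_t|}\le L$ states.

Finally, define

$$h_d(\gamma)=\max_{0\le\kappa\le1}\big[H(\kappa)+\min(\gamma,\kappa\log d)\big],\qquad c_d(\gamma)=\max\{\log d,\ h_d(\gamma)\}. \tag{3}$$

Since $H(\kappa)$ peaks at $1/2$ and $H(\kappa)+\kappa\log d$ peaks at $d/(d+1)$,

$$h_d(\gamma)=\begin{cases}1+\gamma & \text{if }\gamma\le\frac12\log d,\\[2pt] \gamma+H(\gamma/\log d) & \text{if }\frac12\log d\le\gamma\le\frac d{d+1}\log d,\\[2pt] \log(d+1) & \text{if }\gamma\ge\frac d{d+1}\log d.\end{cases}$$

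## 3 Computational Complexity of MRE

We first introduce an auxiliary problem, MIN-SUM. We then encode its assignments in a family of explanations, show that the score forces an optimal explanation into that family, and assemble the reduction.

### 3.1 The MIN-SUM Problem

An instance of MIN-SUM is a function $f=\sum_{t=1}^M f_t$ of $m$ Boolean variables, where each $f_t$ is a table of nonnegative integers on some of the variables. The task is to find a minimizer. The *weight* of the instance is $W=1+\sum_t\max f_t$. Let $\sigma\in[0,1]$ be the exponent of MIN-SUM.

Rational and negative entries can be removed by scaling and shifting. An algorithm for MIN-SUM can be repeated, keeping the best assignment found. At polynomial cost, we may therefore ignore its errors even over exponentially many calls.

The two lemmas of this subsection use known techniques. We will need the inequality

$$1-\sum_t z_t\ \le\ \prod_t(1-z_t)\ \le\ 1-\sum_t z_t+\frac12\Big(\sum_t z_t\Big)^2\qquad(z_t\in[0,1]). \tag{4}$$

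**Lemma 1.** *(a) The exponent of CNF satisfiability is at most $\sigma$. In particular, the CNF hypothesis implies $\sigma=1$.*

*(b) MPE with $d$ states has exponent $\sigma\log d$, both on arbitrary networks and on two-layer networks. MAP on additive networks has exponent at least $\sigma\log d$.*

*Proof.* (a) We use the width reduction of Schuler (2005). Given $M$ clauses on $m$ variables and $\eta>0$, let $k=\lceil\log(M+1)/\eta\rceil$. While some clause has more than $k$ literals, branch: either replace the clause by its first $k$ literals, or set these literals to false. A path takes the first branch at most $M$ times and the second at most $m/k$ times. The number of leaves is thus at most
$$\binom{M+\lfloor m/k\rfloor}{M}\le(M+1)^{m/k}\le2^{\eta m}.$$
At a leaf, each clause is a table with at most $2^k\leq L^{O(1)}$ entries, so one call to MIN-SUM decides satisfiability. Let $\eta\to0$.

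(b) In an MPE instance, distinct nonzero values of $P(\omega,e)$ differ by a factor of at least $1+2^{-L}$. It therefore suffices to minimize the sum of the negative logarithms of the table entries, rounded to $O(L)$ bits, with a large number in place of $-\log 0$. Represent each block of $b$ variables by $\lceil b\log d\rceil$ bits through a surjection. A table on $r$ variables becomes a table on $O(br)$ bits, which has polynomial size for fixed $b$. Letting $b\to\infty$ gives the upper bound.

Conversely, let each block of $b$ uniform targets represent $\lfloor b\log d\rfloor$ variables of a MIN-SUM instance, again through a surjection. A MAP solution of the additive network with tables $1-f_t/W$ minimizes $f$. By (4), so does a MAP solution of the two-layer network with $P(e_t\mid\omega)=1-f_t/W^2$. □

The next lemma combines scaling (Nederlof, van Leeuwen, & van der Zwaan 2012) with hashing and squaring (Abboud, Lewi, & Williams 2014).

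**Lemma 2.** *For every $\eta>0$, MIN-SUM reduces in randomized time $2^{\eta m}L^{O(1)}$ to $L^{O(1)}$ instances on the same variables, each of size $L^{O(1)}$ and weight at most $2^{\eta m}L^{O(1)}$.*

*Proof.* Let $f^{(j)}=\sum_t\lfloor f_t/2^j\rfloor$. Then $f^{(L)}=0$ and $2f^{(j+1)}\le f^{(j)}\le2f^{(j+1)}+M$. Once $\min f^{(j+1)}$ is known, only $M+1$ values are possible for $\min f^{(j)}$. It thus suffices to perform $O(L^2)$ tests of the following kind: given $g=f^{(j)}$ and $0\le T\le2^{L+1}$, find a $y$ with $g(y)=T$ if one exists.

Choose $J=\lceil3/\eta\rceil+3$ primes $p_1,\dots,p_J$ independently and uniformly among the first $\lceil2^{\eta m/3}\rceil L^2$ primes. A nonzero difference $g(y)-T$ has at most $2L$ prime factors. By a union bound over $y$, with probability at least $1-(2/L)^3$ no such difference is divisible by all the chosen primes.

Let $g_i$ be obtained from $g$ by reducing each table modulo $p_i$, so that $0\le g_i<Mp_i$. For each of the $M^J$ choices of integers $T_i\in[0,Mp_i)$ with $T_i\equiv T\pmod{p_i}$, minimize
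$$\sum_{i=1}^J(g_i(y)-T_i)^2 .$$
After expanding the squares and shifting the tables, this is an instance of the stated size and weight. If $g$ attains $T$, the sum of squares has minimum zero for one choice, and each of its minimizers then satisfies $g(y)=T$. We check every returned assignment directly. The total failure probability is $O(1/L)$. □

### 3.2 Encoding Assignments in Explanations

Fix a positive rational prior $\theta$ with $\theta_1\ge\dots\ge\theta_d$, and a rational $\kappa\in(0,1]$. In the rest of this section the targets are independent with prior $\theta$. Let $b$ be a large constant for which
$$k_j=\kappa\theta_jb\quad(1\le j\le d),\qquad s=(1-\kappa)b$$
are integers. A word of length $b$ is *regular* if it has $k_j$ copies of each state $j$ and $s$ stars. The set $Z$ of regular words satisfies

$$\log|Z|=\big(H(\kappa)+\kappa H(\theta)\big)b-O(\log b). \tag{5}$$

For $j\in\{1,2\}$, the *$j$-th view* $\pi_j(z)$ of a regular word $z$ is obtained by replacing every star with $j$. For example, the views of $(1,*,2)$ are $(1,1,2)$ and $(1,2,2)$. The two views together determine $z$, because they differ exactly at its stars.

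Let $V_j=\pi_j(Z)$. Every word in $V_j$ has $k_j+s$ copies of $j$. Hence $\pi_j(z)$ is the *only* completion of $z$ that lies in $V_j$, and its conditional probability given $z$ is $\theta_j^s$. This will allow an average over completions to read either view.

We first divide the information in $z$ between its two views. The argument is random binning, as in Slepian and Wolf (1973).

**Lemma 3.** *For large $b$ there are maps $A_1:V_1\to\{0,1\}^{a_1}$ and $A_2:V_2\to\{0,1\}^{a_2}$, with $a_1\ge1$ and $a_1+a_2\ge\log|Z|-2\log b-2$, such that*
$$z\mapsto\big(A_1(\pi_1z),\,A_2(\pi_2z)\big)$$
*maps $Z$ onto $\{0,1\}^{a_1+a_2}$.*

*Proof.* Let $a_1=\lfloor\log|V_1|\rfloor$, and let $A_1$ be any surjection. If $s=0$, then $V_1=Z$ and we take $a_2=0$.

Otherwise each $v\in V_1$ is the first view of exactly $D=\binom{k_1+s}{s}$ regular words, and these have distinct second views. Thus $|Z|=|V_1|D$, and $D$ grows exponentially with $b$. Let $a_2=\lfloor\log(D/b^2)\rfloor$ and choose $A_2$ uniformly at random. For a given $v$ and a given label, the probability that none of the $D$ second views receives that label is $(1-2^{-a_2})^D\le\exp(-b^2)$. There are at most $|Z|\le(d+1)^b$ such pairs, so for large $b$ some $A_2$ serves them all. □

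Divide $n=bB$ targets into $B$ blocks. An explanation $x$ is *regular* if all its blocks are. It encodes an assignment $y(x)=(u(x),v(x))$ to $m=(a_1+a_2)B$ Boolean variables, where $u(x)$ lists the labels of the first views and $v(x)$ lists those of the second views. By Lemma 3, every assignment is encoded.

A term of $f$ may involve both labels of one block, whereas our averages will read only one view of each block. We will read the second view and recover the first label from other blocks by parity checks. The next lemma is the usual expander construction for erasure decoding (Sipser & Spielman 1996; Luby *et al.* 2001).

**Lemma 4.** *For every $\eta>0$ there are $\delta>0$ and $\Delta$ with the following property. In randomized polynomial time, with failure probability $O(N^{-3})$, one can construct a family $\mathcal Q$ of at most $\eta N$ subsets of $\{1,\dots,N\}$, each of size at most $\Delta$, such that every nonempty set of at most $\delta N$ elements meets some member of $\mathcal Q$ in exactly one element.*

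*Proof.* Let every element make eight independent uniform picks among $R=\lfloor\eta N/2\rfloor$ bins. If a set of $j$ elements picks at most $4j$ distinct bins, then at least $4j$ of its picks repeat an earlier one. This has probability at most $2^{8j}(8j/R)^{4j}$. There are at most $(3N/j)^j$ sets of size $j$, so the probability that this happens to one of them is at most $(K(j/N)^3)^j$, where $K$ depends only on $\eta$. Choose $\delta$ with $K\delta^3\le1/2$. The sum over $1\le j\le\delta N$ is then $O(N^{-3})$.

If $8j$ picks cover more than $4j$ bins, some bin receives exactly one of them. Split the set of elements in each bin into as few pieces of size at most $\Delta=\lceil16/\eta\rceil$ as possible. There are at most $R+8N/\Delta\le\eta N$ pieces, and they form $\mathcal Q$. □

Fix such a family for the $N=a_1B$ positions of $u$. The *syndrome* of $u$ is the vector of its parities on the members of $\mathcal Q$.

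**Lemma 5.** *Let $f$ be a MIN-SUM instance on the $m$ encoded variables, of size $L$ and weight $W$, in which each table has at most $\delta B$ variables. Given $\xi\in\{0,1\}^{\mathcal Q}$, one can construct in polynomial time a sum $G$ of nonnegative tables on the targets such that, for every regular $x$,*

$$G(x)=f(y(x))\ \text{ if $u(x)$ has syndrome }\xi,\qquad G(x)\ge W\ \text{ otherwise.}$$

*The maxima of the tables of $G$ sum to at most $WL^{O(1)}$.*

*Proof.* Let $I$ be a set of blocks, and choose one view $j(i)$ for each $i\in I$. Given a nonnegative function $\varphi$ of these views, define a table on the blocks of $I$ by

$$g(\omega)=\begin{cases}\varphi\big((\omega^i)_{i\in I}\big)\prod_{i\in I}\theta_{j(i)}^{-s}&\text{if }\omega^i\in V_{j(i)}\text{ for all }i\in I,\\ 0&\text{otherwise,}\end{cases} \tag{6}$$

where $\omega^i$ is the $i$-th block. For regular $x$, exactly one completion of these blocks falls under the first case. Hence $g(x)=\varphi\big((\pi_{j(i)}x^i)_{i\in I}\big)$.

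For each $Q\in\mathcal Q$, apply (6) to the function that equals $W$ if the parity of $u$ on $Q$ differs from $\xi_Q$, and zero otherwise. This function uses at most $\Delta$ first views.

Now consider a term $f_t$ with $r$ variables. Let $I_t$ be the set of blocks that hold these variables, and let $S$ be the set of all positions of $u$ in those blocks. Then $|S|\le a_1r\le\delta N$. Choose a $Q$ that meets $S$ in exactly one position. If the syndrome is $\xi$, the bit at this position is the sum modulo 2 of $\xi_Q$ and the other bits of $Q$. Remove the position from $S$ and repeat until $S$ is empty.

By substitution, all bits of the original $S$ are now expressed through $\xi$ and at most $\Delta a_1r$ bits of $u$ outside that set. These bits lie in blocks *outside* $I_t$. Insert the expressions into $f_t$. The resulting function uses the second views of the blocks in $I_t$ and the first views of at most $\Delta a_1r$ other blocks. Its values are entries of $f_t$, and it equals $f_t(y(x))$ when the syndrome is $\xi$. Apply (6) to it.

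Let $G$ be the sum of all these tables. Its values on regular explanations are as stated. The table for $f_t$ involves $O(r)$ blocks, and $2^r\le L$. Its size and its normalizing factor in (6) are therefore both $L^{O(1)}$. □

### 3.3 Forcing Regular Explanations

MRE has no cardinality constraint, so regularity must be enforced by the score. By (2), among explanations with the same likelihood above $P(e)$, the score prefers the one with the larger prior. We penalize explanations that say too little, and let this preference eliminate those that say too much.

Call a block of $\omega$ *deficient* if it has fewer than $k_j$ copies of some state $j$. Let $C(\omega)$ be the number of deficient blocks. Every regular explanation has prior
$$p_*=2^{-\kappa H(\theta)n}.$$
Let $G$ be a sum of nonnegative tables whose maxima sum to at most an integer $\Gamma\ge1$. Put

$$\zeta=\begin{cases}p_*&\text{if }s>0,\\ 1/B&\text{if }s=0,\end{cases}\qquad \tau=\zeta/\Gamma,\qquad F_0=C+\tau G. \tag{7}$$

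**Lemma 6.** *Suppose that $P(e\mid\omega)=1-\lambda F(\omega)$, where $\lambda>0$, $0\le\lambda F\le\frac12$, and $F_0-\frac\tau2\le F\le F_0$. Let $B$ be large in terms of $\theta$, $\kappa$ and $b$, and let $x$ be regular. If an explanation $x'$ is not regular, or is regular with $G(x')\ge G(x)+1$, then*
$$GBF(x')\le(1-\lambda\tau/8)\,GBF(x).$$

*Proof.* Let $\bar F=\mathbb E F$. By (2), every explanation $z$ satisfies $1-1/GBF(z)=\lambda\Psi(z)$, where

$$\Psi(z)=\frac{\psi(F(z))}{1-P(z)},\qquad\psi(w)=\frac{\bar F-w}{1-\lambda w}.$$

We have $\psi(0)=\bar F$. For $0\le\lambda w\le1/2$, the derivative $\psi'(w)=-(1-\lambda\bar F)/(1-\lambda w)^2$ lies in $[-4,-1/2]$.

Let $\nu=\theta_d^b$, and let $\mu$ be the prior probability that a given block is deficient. The block $(1,\dots,1)$ is deficient, so $\mu\ge\nu>0$. Since $\tau G\le\zeta\le1$, we have $|\bar F-\mu B|\le1$. Thus $\bar F\to\infty$ and $\tau\le\zeta\to0$ as $B\to\infty$.

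A regular $x$ has no deficient completion, so $F(x)\le\zeta$ and

$$\Psi(x)\ge(\bar F-4\zeta)(1+p_*). \tag{8}$$

We claim that $\Psi(x')\le\Psi(x)-\tau/4$. The following cases cover all possibilities.

*Case 1: $x'$ is regular.* Then $F(x')\ge\tau G(x')-\tau/2\ge F(x)+\tau/2$. The two priors are equal, so the bound on $\psi'$ gives the claim.

*Case 2: $x'$ is not regular and has no deficient completion.* Each block of $x'$ has at least $k_j$ copies of each $j$, since otherwise we could fill its stars with another state to make it deficient. One of these inequalities is strict. Hence $s>0$, $\zeta=p_*$ and $P(x')\le\theta_1p_*$. Since $\theta_1<1$, for large $B$ we get
$$\Psi(x')\le\frac{\bar F}{1-\theta_1p_*}\le\bar F+\frac{1+\theta_1}2\,\bar Fp_*\le\bar F+(\bar F-9)p_*.$$
On the other hand, (8) gives $\Psi(x)\ge\bar F+(\bar F-8)p_*$. The difference is at least $p_*\ge\tau$.

*Case 3: $x'$ has a deficient completion and $P(x')\le B^{-2}$.* Given $x'$, some block is deficient with probability at least $\nu$. So $F(x')\ge\nu-\tau/2\ge\nu/2$, and
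$$\Psi(x')\le\frac{\bar F-\nu/4}{1-B^{-2}}\le\bar F-\frac\nu8\le\bar F-5\zeta$$
for large $B$. The claim follows from (8).

*Case 4: $P(x')>B^{-2}$.* Then $x'$ instantiates $O(\log B)$ targets, so all but $O(\log B)$ of its blocks consist of stars. Hence $\bar F-F(x')\le O(\log B)$. Also $P(x')\le\theta_1$, because $x'$ instantiates at least one target. Therefore $\Psi(x')\le O(\log B)\le\bar F-5\zeta$ for large $B$, and (8) applies again.

The claim says that $1/GBF(x)\le1/GBF(x')-\lambda\tau/4$. All likelihoods lie in $[1/2,1]$, so $GBF(x')\ge1/2$. Multiplying by $GBF(x')$ completes the proof. □

### 3.4 The Reduction

**Theorem 1.** *For every $\gamma$, including $\gamma=\infty$, the exponent of* MRE$(\gamma)$ *on additive networks, and hence on polytrees, is at least $\sigma c_d(\gamma)$. The exponent of exact MRE is at least $\sigma\log(d+1)$ on additive networks and on two-layer networks, even when the targets are uniformly distributed.*

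*Proof.* Write $c=c_d(\gamma)$, let $\alpha$ be the exponent to be bounded, and fix $0<\eta<1/4$.

*Parameters.* We choose $\kappa$, $\theta$ and $\gamma'<\gamma$ with $H(\kappa)+\kappa H(\theta)>c-\eta$, as follows.

- If $\gamma=\infty$, take $\theta$ uniform, $\kappa=d/(d+1)$ and $\gamma'=\kappa H(\theta)$.
- If $c=\log d$, take $\theta$ uniform, $\kappa=1$ and $\gamma'=0$.
- Otherwise, take a rational $\kappa\in(0,1)$ close to a maximizer in (3). Then take $\theta$ so that $\gamma'=\kappa H(\theta)$ is slightly below $\min(\gamma,\kappa\log d)$. This is possible because the entropies of positive rational priors are dense in $[0,\log d]$.

By (5) and Lemma 3, we can fix $b$ with $a_1+a_2\ge(c-2\eta)b$. Take $\delta$ and $\Delta$ from Lemma 4 for $\eta$. Finally, fix $0<\eta'\le\eta$ with $\eta'\log(d+1)<(\gamma-\gamma')/2$.

Consider a MIN-SUM instance of size $L$. Add $O(1)$ variables so that $m=(a_1+a_2)B$, and let $n=bB$. Then
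$$(c-2\eta)\,n\le m\le n\log(d+1).$$
By Lemma 2, it suffices to solve $L^{O(1)}$ instances $f$ of size $L^{O(1)}$ and weight $W\le2^{\eta'm}L^{O(1)}$.

We may assume that $L\le2^{\delta'm}$ for a constant $\delta'>0$ as small as we like, since otherwise exhaustive search takes time polynomial in $L$. For small $\delta'$, the number $B$ is large and every table of $f$ has at most $\delta B$ variables.

*The networks.* Construct $\mathcal Q$ by Lemma 4. For each of the at most $2^{\eta m}$ vectors $\xi$, construct $G$ by Lemma 5, with $\Gamma\leq WL^{O(1)}$. The function $F_0$ in (7) is a sum of $M=L^{O(1)}$ tables $g_t$ with entries in $[0,1]$, and $F_0\le B+1$.

The additive network with tables $1-g_t/2$ satisfies the assumptions of Lemma 6 with $F=F_0$ and $\lambda=1/(2M)$.

For the two-layer network, put $\lambda=\tau/(B+1)^2$ and create one observed leaf for each table, with $P(e_t\mid\omega)=1-\lambda g_t(\omega)$. By (4), the function $F=(1-P(e\mid\omega))/\lambda$ is nonnegative and lies between $F_0-\lambda F_0^2/2\ge F_0-\tau/2$ and $F_0$. So Lemma 6 applies here too. Both networks have size $L^{O(1)}$.

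For finite $\gamma$ we use only the additive network. If $\delta'$ is small, it satisfies
$$\frac{\lambda\tau}8\ \ge\ \frac{2^{-\gamma'n}}{WL^{O(1)}}\ \ge\ \frac{2^{-(\gamma+\gamma')n/2}}{L^{O(1)}}\ >\ 2^{-\gamma n}.$$
Thus in all cases the permitted relative error is below $\lambda\tau/8$.

*Correctness.* Solve MRE$(\gamma)$ for every $\xi$, decode the regular answers, and keep the assignment with the smallest value of $f$.

Some regular $x$ encodes a minimizer of $f$. Consider the call in which $\xi$ is the syndrome of $u(x)$, so that $G(x)=\min f$. By Lemma 6, a correct answer $x'$ to this call is regular and satisfies
$$G(x')<\min f+1\le W.$$
By Lemma 5, $u(x')$ has syndrome $\xi$ and $f(y(x'))=G(x')$. Since $f$ is integer valued, $y(x')$ is a minimizer. The procedure succeeds with probability at least $1/2$, which repetition amplifies.

*Running time.* The total time is $2^{\eta m}2^{(\alpha+\eta)n}L^{O(1)}$. Hence
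$$\sigma\le\eta+\frac{\alpha+\eta}{c-2\eta}.$$
Letting $\eta\to0$ gives $\alpha\ge\sigma c$. □

## 4 Search Methods for Solving MRE

We give two algorithms. The first applies to any network and matches Theorem 1 on polytrees when $\sigma=1$. The second matches it on additive networks for every value of $\sigma$. Throughout this section, $\varepsilon=2^{-\lceil\gamma n\rceil}$, with $\varepsilon=0$ and $1/\varepsilon=\infty$ when $\gamma=\infty$. By (3),

$$\binom nk\min(d^k,1/\varepsilon)\le2\cdot2^{h_d(\gamma)n}\qquad(0\le k\le n). \tag{9}$$

### 4.1 Pruned Forward Search

An explanation with a small posterior probability cannot score much more than a full instantiation of maximum likelihood. Zhu and Yuan (2016) use related likelihood bounds in their branch-and-bound algorithms. The remaining explanations can be listed in the manner of frequent itemsets (Agrawal & Srikant 1994).

**Algorithm 1** The pruned forward search algorithm

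```
Input:  a Bayesian network, its targets, evidence e, and a tolerance ε
Output: an explanation

best = a full instantiation ω with P(ω) > 0 that maximizes P(e|ω)
push (*,...,*) on an empty stack
while the stack is not empty do
    pop x
    for each x' that extends x by a state of one target
            whose index exceeds all indices instantiated in x do
        if P(x'|e) ≥ ε then
            push x'
            if 0 < P(x') < 1 and GBF(x') > GBF(best) then best = x'
return best
```

**Theorem 2.** *Algorithm 1 solves* MRE$(\gamma)$ *on every Bayesian network using $2^{c_d(\gamma)n}n^{O(1)}$ probability queries. On polytrees it runs in deterministic time $2^{c_d(\gamma)n}L^{O(1)}$ and polynomial space.*

*Proof.* Let $x$ be optimal. If $P(x\mid e)\ge\varepsilon$, the same holds for every word obtained from $x$ by omitting targets, so the search reaches $x$.

Suppose instead that $P(x\mid e)<\varepsilon$, and let $\omega$ be the instantiation found in the first line. Since an explanation exists, $P(\omega)<1$. Both $P(e)$ and $P(e\mid x)$ are averages of likelihoods of full instantiations, so neither exceeds $P(e\mid\omega)$. In particular $P(\omega\mid e)\ge P(\omega)$. By (1),
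$$GBF(\omega)\ge\frac{P(e\mid\omega)}{P(e)}\ge\frac{P(e\mid x)}{P(e)}\ge(1-\varepsilon)\,GBF(x).$$

The first line uses $O(d^n)$ queries. The instantiations of a given set of $k$ targets are disjoint events, so at most $\min(d^k,1/\varepsilon)$ of them are pushed. No word is pushed twice, and each pushed word causes $O(n)$ queries. The bound follows from (9). The stack holds $O(n^2)$ words at any time. □

### 4.2 Search by Profiles

On additive networks, we divide the candidates into product sets on which the prior is constant. Optimizing over one such set is an instance of MIN-SUM.

**Theorem 3.** *On additive networks,* MRE$(\gamma)$ *has exponent at most $\sigma c_d(\gamma)$, and MAP has exponent at most $\sigma\log d$.*

*Proof.* Fix $\eta>0$ and a large constant $b$. For each table $g_t$, cut the set $I_t$ of targets outside $R_t$ into at most $\lceil n/b\rceil$ blocks of size at most $b$. A *profile* specifies how many times each of the $d+1$ symbols occurs in each block. A *class* is specified by an index $t$, a word on $R_t$ (stars allowed), and a profile on $I_t$. It consists of all words that agree with these data. For large $b$, the number of classes is at most
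$$\sum_t(d+1)^{|R_t|}\,(b+1)^{d\lceil n/b\rceil}=O(L^2\,2^{\eta n}).$$
We ignore classes whose only member is $(*,\dots,*)$.

The members of a class $K$ have the same prior. By (2), their scores are therefore ordered by their likelihoods
$$P(e\mid x)=\frac1M\sum_{t'}g_{t'}(x).$$
The class is a product of sets of words, one for each block. Encode each factor by bits through a surjection, using at most $\log|K|+\lceil n/b\rceil$ bits in all. The term $g_{t'}(x)$ depends on at most $|R_{t'}|$ blocks, so it is a table of size $L^{O(1)}$ on these bits. One call to MIN-SUM therefore finds a member of $K$ with maximum likelihood.

We make this call for two kinds of classes. The first kind consists of the classes without stars. Each has at most $d^n$ members. Together they yield a full instantiation of maximum likelihood, and also a MAP solution.

The second kind consists of the classes whose members satisfy $P(x_{I_t})\ge\varepsilon$. If these members instantiate $k$ targets of $I_t$, the class has size at most $\binom nk\min(d^k,1/\varepsilon)$, which is bounded in (9).

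Every explanation with $P(x\mid e)\ge\varepsilon$ belongs to a class of the second kind. Indeed,
$$P(x\mid e)=\sum_{t,w}\frac{g_t(w)P(w)}{M\,P(e)}\,P(x\mid w),$$
where $w$ ranges over the full instantiations of $R_t$, and the coefficients are nonnegative and sum to one. So $P(x\mid w)\ge\varepsilon$ for some $t$ and $w$. By independence, $P(x_{I_t})\ge P(x\mid w)$.

As in Theorem 2, the best explanation found solves MRE$(\gamma)$. Each call has at most $(c_d(\gamma)+1/b)n+O(1)$ variables, and the calls needed for MAP have at most $(\log d+1/b)n+O(1)$. Let $\eta\to0$ and $b\to\infty$. □

## 5 Results and Analyses

**Theorem 4.** *For every $d\ge2$, the exponents of MAP and MRE are as shown in Table 1. In particular, on additive networks, exact MRE with $d$ states has the same exponent as MAP with $d+1$ states. Under the CNF hypothesis, $\sigma=1$ and every interval in the table is a single point.*

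| Networks | MAP | Exact MRE | MRE$(\gamma)$ |
|---|---|---|---|
| Additive | $\sigma\log d$ | $\sigma\log(d+1)$ | $\sigma c_d(\gamma)$ |
| Polytrees | $[\sigma\log d,\ \log d]$ | $[\sigma\log(d+1),\ \log(d+1)]$ | $[\sigma c_d(\gamma),\ c_d(\gamma)]$ |
| Two-layer | $\sigma\log d$ | $[\sigma\log(d+1),\ \log(d+1)]$ | not determined here |

*Table 1: Unconditional values of, or bounds on, the exponents.*

*Proof.* The lower bounds are Lemma 1 and Theorem 1. Theorem 3 gives the upper bounds for additive networks. Theorem 2 and exhaustive search give those for polytrees.

On two-layer networks, MAP is MPE and Lemma 1 applies. For MRE, the values $P(\omega)$ and $P(\omega,e)$ are products of table entries. The values $P(x)$ and $P(x,e)$ for all other words follow, in order of increasing number of stars, by summing over the $d$ replacements of the first star. This takes time $(d+1)^nL^{O(1)}$. □

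Table 2 shows the resulting trade-off between accuracy and efficiency.

| | MAP | $\gamma=\frac14$ | $\gamma=\frac12$ | $\gamma=\frac34$ | $\gamma=1$ | $\gamma=\frac32$ | Exact MRE |
|---|---|---|---|---|---|---|---|
| $d=2$ | 2 | 2.38 | 2.83 | 3 | 3 | 3 | 3 |
| $d=3$ | 3 | 3 | 3 | 3.36 | 3.86 | 4 | 4 |
| $d=4$ | 4 | 4 | 4 | 4 | 4 | 4.96 | 5 |

*Table 2: The optimal base of the running time on polytrees under the CNF hypothesis, rounded to two decimals. The relative error is $2^{-\gamma n}$.*

We note three consequences.

- On additive and two-layer networks, exact MRE has a strictly larger exponent than MAP as soon as $\sigma>0$. The CNF hypothesis is not needed for this separation.
- Under the CNF hypothesis, the extra cost on polytrees comes entirely from exponentially small errors. Since $c_d(\gamma)\to\log d$ as $\gamma\to0$, any relative error $2^{-o(n)}$ is achievable with the exponent of MAP.
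- The lower bound limits what restarts can do for the local searches of Lim and Yuan, as the next corollary shows.

**Corollary 1.** *Assume the CNF hypothesis, and let $1\le\rho<1+1/d$. Consider a method that runs at most $\rho^nL^{O(1)}$ forward, backward or forward-backward searches, spends time at most $d^nL^{O(1)}$ choosing each starting point, and returns the best result. No such method solves MRE exactly with probability $2/3$ on every polytree.*

*Proof.* In a forward or backward search, the score strictly increases and the set of instantiated targets changes monotonically. The search therefore meets at most one set of each size $k$, and at most $d^k$ words on that set. It makes $O(d^n)$ moves, each in polynomial time. The whole method takes time $(\rho d)^nL^{O(1)}$ with $\rho d<d+1$, so Theorem 4 applies. □

The time allowed for a starting point is enough to solve MAP exactly.

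## 6 Concluding Remarks

The extra state that appears when one counts partial instantiations is a real computational cost. On additive networks, MRE has unconditionally the exponent of MAP with one more state. Under the CNF hypothesis, the base $d+1$ is optimal on polytrees and two-layer networks, and pruned forward search has the optimal exponent on polytrees for every relative error $2^{-\gamma n}$.

These are worst-case results, and they are consistent with the good performance of local search on benchmark networks. Our hard polytrees have hidden variables with polynomially many states, and we do not determine the exponent when all variables have a bounded number of states. It also remains open whether MRE with $d$ states and MAP with $d+1$ states have equal exponents on all polytrees without any hypothesis.
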